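# Empirical Bayes Forecasts Using Many Orthonormal Predictors: Sharp Rates for Bounded Priors and Nonnormal Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Knox, Stock and Watson (2000) study forecasts from a regression with $k$ orthonormal predictors and $T$ observations, where $k$ is proportional to $T$ and the scaled coefficients have an unknown prior with compact support. Their main theorem states that an empirical Bayes estimator attains the Gaussian Bayes risk in the limit, even with nonnormal errors. It gives no rate and restricts the joint density of the OLS estimates. We remove that restriction and find the rate.

The prior is estimated by nonparametric maximum likelihood on a known bounded interval. The errors are martingale differences with constant conditional variance and bounded conditional fourth moments. If the predictors are strictly exogenous with bounded average fourth moment, the risk of the estimator is within $O(T^{-1}(\log T/\log\log T)^2)$ of that of the infeasible normal Bayes estimator. This matches the known lower bound for normal errors, although the OLS estimates may be dependent and need not have a density. For predetermined orthonormal predictors the bound is $T^{-1+o(1)}$, with no mixing condition. For exogenous predictors and a constant conditional third error moment, we also obtain the exact $T^{-1/2}$ term separating both risks from the Gaussian Bayes risk.

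Key Words: Many predictors, nonparametric maximum likelihood, regret, martingale differences

JEL Codes: C11, C14, C53

## 1. Introduction

A macroeconomic forecaster often has a few hundred monthly observations and well over a hundred principal components with which to predict them. Each coefficient is then estimated poorly, but together the estimates reveal much about how the coefficients are distributed. Empirical Bayes methods (Robbins [1964]) use this information to decide how far to shrink each estimate. Their sharpest guarantees assume independent normal estimates, whereas economic disturbances are often skewed and heavy tailed. How much of the guarantee survives?

We address this question in the regression model of Knox, Stock and Watson (2000), henceforth KSW,

$$y_{t+1}=\beta'X_t+\epsilon_{t+1},\quad t=1,\dots,T,\qquad T^{-1}\sum_{t=1}^T X_tX_t'=I_k, \tag{1.1}$$

where the errors have variance $\sigma^2$. Suppose that the next error is unforecastable and that $X_{T+1}$ has second moment matrix $I_k$ given $\beta$ and the sample. The forecast $\tilde\beta'X_{T+1}$ then has mean squared error

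$$\sigma^2+E(\tilde\beta-\beta)'(\tilde\beta-\beta), \tag{1.2}$$

so it suffices to study the second term.

Theorem 1 of KSW states that, when $k$ is proportional to $T$, the risk of an empirical Bayes estimator approaches the Bayes risk for normal errors and a known prior. Besides fourth moments and a compactly supported prior, it needs two high-level conditions. Their assumption 3 is the consistency of a density estimator. Their assumption 4, which they suggest is unnecessary, controls the ratio of the joint density of the OLS estimates to the product of its marginals. A later version (Knox, Stock and Watson [2001]) adds equivariance and minimax properties, also stated as limits.

Much more is now known for independent normal estimates with known variance. Jiang and Zhang (2009) obtained nearly parametric rates using the nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz (1956). For priors on a bounded interval, Polyanskiy and Wu (2021) proved that the worst-case excess risk per coefficient, or regret, is at least of order $k^{-1}(\log k/\log\log k)^2$. Chen and Wu (2026) showed that this order is attainable, and that the constrained NPMLE comes within a factor $\log\log k$ of it.

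Normality and independence have also been relaxed separately. Han and Zhang (2026) allow correlated but exactly normal estimates, and bound the regret against the coordinatewise Bayes rule up to powers of $\log k$. Chen, Deb and Ignatiadis (2026) give rates for independent, approximately normal estimates. For estimates that are both dependent and nonnormal, they prove that the regret vanishes but give no rate.

Model (1.1) has both difficulties, because every OLS coefficient is built from the same nonnormal errors. We show that the optimal rate for independent normal estimates nevertheless holds under the moment and support conditions of KSW, given a bound on the support. Their assumptions 3 and 4 are not needed, and the errors may be martingale differences. We also find the leading term in the risk difference that their theorem sends to zero. It is $T^{-1/2}$ times a product of three measures of skewness: those of the errors, the predictors and the prior.

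Section 2 defines the estimator and states the results. Section 3 discusses their limits, and Appendix A contains the proofs.

## 2. Assumptions and Theoretical Results

### 2.1 Asymptotic nesting

As in KSW, let $k=\rho T$ with $0<\rho<1$, and let $\beta=b/\sqrt T$. The OLS estimator of $b$ is

$$\hat b=T^{-1/2}\sum_t X_ty_{t+1}=b+T^{-1/2}\sum_tX_t\epsilon_{t+1}. \tag{2.1}$$

The loss and risk of an estimator $\tilde b$ are

$$L(\tilde b)=T^{-1}\sum_{i=1}^k(\tilde b_i-b_i)^2,\qquad r(\tilde b)=EL(\tilde b). \tag{2.2}$$

The expectation is under the true distribution of the coefficients, predictors and errors, so $r$ is the second term in (1.2). Throughout, $T\ge16$ and

$$\ell_T=\frac{\log T}{\log\log T},\qquad \gamma=\frac1{kT}\sum_{i,t}EX_{it}^3,\qquad \kappa=\frac1{kT}\sum_{i,t}EX_{it}^4. \tag{2.3}$$

Orthonormality implies $1\le\kappa\le T$. The moment assumption of KSW implies that $\kappa$ is bounded.

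### 2.2 Estimators

Let $\phi_s$ be the $N(0,s^2)$ density. For a distribution $G$ on $[-M,M]$, define the marginal density and posterior mean

$$f_{G,s}(x)=\int\phi_s(x-b)\,dG(b),\qquad \delta_{G,s}(x)=\frac{\int b\,\phi_s(x-b)\,dG(b)}{f_{G,s}(x)}=x+s^2\frac{f_{G,s}'(x)}{f_{G,s}(x)}. \tag{2.4}$$

At the true $G$ and $\sigma$ we write $f$ and $\delta$. The infeasible normal Bayes estimator is $\hat b^{NB}_i=\delta(\hat b_i)$. The Gaussian Bayes risk is

$$r^N_G=\rho\iint(\delta(b+u)-b)^2\phi_\sigma(u)\,du\,dG(b). \tag{2.5}$$

Let $\hat\sigma^2$ be the OLS sum of squared residuals divided by $T-k$. The empirical Bayes estimator is

$$\hat b^{EB}_i=\delta_{\hat G,\hat\sigma}(\hat b_i),\qquad \hat G\in\arg\max_{G'}\sum_{i=1}^k\log f_{G',\hat\sigma}(\hat b_i), \tag{2.6}$$

where the maximum is over distributions on $[-M,M]$. Any measurable choice of maximizer will do, and we set $\hat b^{EB}=0$ if $\hat\sigma=0$. This is the plug-in rule of KSW, with the NPMLE in place of their deconvolution estimator of the prior. The objective is concave and involves no bandwidth.

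### 2.3 Results

The first assumption concerns the errors and the second the coefficients. The third is strict exogeneity, which is imposed only where stated.

**Assumption 1.** There is a filtration $\{\mathcal F_t\}$ such that $b$ is $\mathcal F_1$-measurable, $X_t$ and $\epsilon_t$ are $\mathcal F_t$-measurable, and

$$E(\epsilon_{t+1}|\mathcal F_t)=0,\qquad E(\epsilon_{t+1}^2|\mathcal F_t)=\sigma^2>0,\qquad E(\epsilon_{t+1}^4|\mathcal F_t)\le K\sigma^4 .$$

**Assumption 2.** The $b_i$ are independent and lie in $[-M,M]$, and $G$ is the average of their distributions.

**Assumption 3.** $X=(X_1,\dots,X_T)$ is $\mathcal F_1$-measurable and independent of $b$.

The KSW model has i.i.d. coefficients and i.i.d. errors, independent of each other and of $X$. It satisfies all three assumptions with $\mathcal F_t$ generated by $b$, $X$ and the errors through date $t$.

Below, $C$ and the constants in $O(\cdot)$ depend only on $\rho$ and on upper bounds for $K$ and $M/\sigma$. Subscripts indicate any further dependence.

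**Proposition 1.** *Under assumption 1, $E(\hat\sigma^2-\sigma^2)^2\le C\sigma^4/T$.*

The main result compares the feasible and infeasible estimators under the true error distribution. Let

$$D=\big|L(\hat b^{EB})-L(\hat b^{NB})\big|+T^{-1}\sum_i(\hat b_i^{EB}-\hat b_i^{NB})^2,$$

so that $|r(\hat b^{EB})-r(\hat b^{NB})|\le ED$.

**Theorem 1.** *Let assumptions 1 and 2 hold.*

*(a) If assumption 3 also holds, then*

$$ED\le C\sigma^2\,\frac{\kappa}{T}\left(\frac{\log T}{\log\log T}\right)^2 .$$

*(b) Without assumption 3, $ED\le C_\eta\,\sigma^2\kappa\,T^{-1+\eta}$ for every $\eta>0$.*

The next result concerns $r(\hat b^{EB})-r_G^N$, the difference studied by KSW.

**Theorem 2.** *Let assumptions 1 and 2 hold.*

*(a) $|r(\hat b^{EB})-r^N_G|\le ED+C\sigma^2\sqrt{\kappa/T}$. If $E(\epsilon_{t+1}^3|\mathcal F_t)=0$ for all $t$, then $\sqrt{\kappa/T}$ can be replaced by $\kappa/T$.*

*(b) Suppose also that assumption 3 holds, that the $b_i$ are i.i.d., and that $E(\epsilon_{t+1}^3|\mathcal F_t)$ equals a constant $\mu_3$. Then*

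$$r(\hat b^{EB})-r_G^N=\frac{\rho\,\mu_3\,\gamma\,\tau}{\sqrt T}+O\!\left(\frac{\sigma^2\kappa\,\ell_T^2}{T}\right),\qquad \tau=\int\delta'(x)\delta''(x)f(x)\,dx. \tag{2.7}$$

*(c) Under the conditions of (b), let $\tilde b_i=\tilde\delta(\hat b_i)$, where $\tilde\delta$ is any nonrandom function with $\sigma^{j-1}|\tilde\delta^{(j)}|\le B$ for $0\le j\le6$. Then*

$$r(\hat b^{EB})\le r(\tilde b)+C_B\,\sigma^2\kappa\,\ell_T^2/T .$$

Combining these bounds with the lower bound of Polyanskiy and Wu (2021) gives the minimax rate.

**Corollary 1.** *Fix $\rho$, $\sigma$, $M>0$ and $K\ge3$, and a sequence of distributions for $X$ with bounded $\kappa$. Take suprema over all models satisfying assumptions 1–3 with i.i.d. coefficients, and infima over all estimators based on the sample. Then*

$$\inf_{\tilde b}\,\sup\,[r(\tilde b)-r(\hat b^{NB})]\asymp\ell_T^2/T .$$

*The same holds with $r_G^N$ in place of $r(\hat b^{NB})$ if the errors are restricted to have conditional third moment zero. In both cases $\hat b^{EB}$ attains the rate.*

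We add five comments. First, theorems 1(a) and 2(a) give the conclusion of KSW for the estimator (2.6), without their assumptions 3 and 4. Neither the errors nor the prior needs a density. The predictors may have any serial dependence, and convergence requires only $\kappa=o(T/\ell_T^2)$.

Second, the leading term in (2.7) vanishes if $\mu_3=0$, if $\gamma=0$, or if $G$ is symmetric. Otherwise it can be of exact order $T^{-1/2}$. For an example, let $T=3^p$ and $\rho=1/3$, index dates by $t\in\mathbb Z_3^p$, and put $X_{it}=\sqrt2\cos(2\pi\xi_i't/3)$, where the $\xi_i\in\mathbb Z_3^p$ are nonzero and distinct up to sign. These predictors are orthonormal, with $\gamma=1/\sqrt2$ and $\kappa=3/2$. Let $G$ be the distribution of $cb_0$, with $b_0$ bounded and skewed. Because $\sigma^2\delta'$ and $\sigma^4\delta''$ are the second and third posterior cumulants,

$$\tau/c^5\to\sigma^{-6}\operatorname{var}(b_0)\,E(b_0-Eb_0)^3\ne0\qquad\text{as }c\to0.$$

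Any sufficiently small fixed $c>0$ and any $\mu_3\neq 0$ complete the example. By theorem 2(c), no uniformly smooth and bounded coordinatewise rule improves on the $T^{-1/2}$ term, even one chosen with knowledge of the prior and the error distribution.

Third, theorem 1(b) lets the predictors respond to past values of $y$, with no stationarity or mixing condition. It does require the orthonormal predictors themselves to be adapted. Full-sample principal components of series that respond to past errors will not generally be adapted.

Fourth, if no bound $M$ is available, one can use $M_T\to\infty$ in (2.6). Given any $\omega_T\to\infty$, let $M_T$ grow so slowly that the constant for $K\le M_T$ and $M/\sigma\le M_T^2$ is eventually below $\omega_T$. For any fixed compactly supported prior and fixed $\sigma$ and $K$, the bounds then hold for large $T$ with an extra factor $\omega_T$.

Fifth, the main difficulty is the dependence among the $\hat b_i$. A normal approximation for each pair has error of order $T^{-1/2}$, whereas the variance of a cross-sectional average must be controlled at order $T^{-1}$, with a constant proportional to its Gaussian second moment. Lemma 1 achieves this, up to a remainder with mean $O(\kappa/T)$. Its main step applies Lindeberg's replacement argument to the variance that the average would have if all future errors were normal.

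### 2.4 An interpretation with fixed coefficients

Assumption 2 allows each $b_i$ to be a constant. Then $G$ is the empirical distribution of the coefficients and $r$ is the frequentist risk. In this case $r_G^N$ is the smallest risk, under normal errors, of a rule that applies one function to every $\hat b_i$ (Robbins [1951]).

Theorems 1 and 2(a) therefore hold uniformly over $b\in[-M,M]^k$. For instance, with strictly exogenous predictors, bounded $\kappa$ and conditional third moment zero, the frequentist risk of $\hat b^{EB}$ is within $O(\ell_T^2/T)$ of this benchmark at every such $b$.

## 3. Discussion and Conclusion

With exogenous orthonormal predictors and a bounded prior, four moments suffice to learn the normal Bayes rule at the best rate possible under normality. Nonnormality can have a larger effect on the risk, given by (2.7), but the forecaster who knows the prior and uses the normal Bayes rule bears the same effect.

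The results have limits. The benchmark is the normal Bayes rule, as in KSW, and a procedure that exploits a known nonnormal likelihood for the whole sample may do better. The constants are not meant for numerical use. Assumption 1 excludes conditional heteroskedasticity and the serially correlated errors of multistep regressions. Finally, we have not determined the exact logarithmic factor for predetermined predictors.

## Appendix A: Proofs of Theorems

### A.1 Notation and a one-step expansion

Rescale so that $\sigma=1$, and write $\phi=\phi_1$. Put

$$e_t=\epsilon_{t+1},\qquad w_t=1+|e_t|,\qquad a_t=X_t/\sqrt T,\qquad u=\hat b-b=\sum_ta_te_t .$$

Since $\sum_ta_ta_t'=I_k$, we have $\sum_ta_{it}^2=1$ and $\sum_ia_{it}^2\le1$. Define

$$\Lambda_i=\sum_ta_{it}^4,\qquad \Lambda=\frac1k\sum_i\Lambda_i,\qquad \lambda_t=\Big(\frac1k\sum_ia_{it}^4\Big)^{1/4},\qquad \nu_t=\frac1k\sum_i|a_{it}|^3 .$$

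Then $E\Lambda=\kappa/T$ and $\sum_t\lambda_t^4=\Lambda\in[1/T,1]$. Hölder's inequality gives

$$\sum_t|a_{it}|^3\le\Lambda_i^{1/2},\qquad \sum_t\nu_t\le\Lambda^{1/2},\qquad \nu_t\le\lambda_t^3,\qquad \sum_t\lambda_t^2\le(T\Lambda)^{1/2}\le T\Lambda. \tag{A.1}$$

We treat two cases together.

- In the *fixed case*, assumption 3 holds and we condition on $X$, which preserves assumptions 1 and 2. Set $n=1/\Lambda$ and $\theta=n^{-1/12}$.
- In the *adapted case*, only assumptions 1 and 2 hold. Set $n=1/E\Lambda$ and $\theta=1$.

In both cases $1\le n\le T$, so $1/k\le C/n$.

For a function $\psi(b,u)$ on $[-M,M]\times\mathbb R$, let $\partial$ denote differentiation in $u$, and put

$$|\psi|_p=\max_{0\le j\le p}\sup|\partial^j\psi|,\qquad P_k\psi=\frac1k\sum_i\psi(b_i,u_i),\qquad P\psi=\iint\psi(b,u)\phi(u)\,du\,dG(b).$$

Functions of one variable are evaluated at $b+u$ when $P_k$ or $P$ is applied to them.

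Let $U_t=\sum_{l<t}a_le_l$ and $V_t=I_k-\sum_{l<t}a_la_l'$, and let $v_{it}$ be the $i$th diagonal entry of $V_t$. Then $0\preceq V_t\preceq I_k$, $V_{T+1}=0$, and $V_{t+1}$ is $\mathcal F_t$-measurable. As in Lindeberg's method for martingales (Bolthausen [1982]), we complete each partial sum with normal noise:

$$\psi^j_{it}=\int\partial^j\psi(b_i,U_{it}+\sqrt{v_{it}}\,x)\,\phi(x)\,dx .$$

The superscript records the order of the derivative. This variable is $\mathcal F_t$-measurable, and $\psi^0_{i,T+1}=\psi(b_i,u_i)$.

Let $H_1(x)=x$, $H_2(x)=x^2-1$ and $H_3(x)=x^3-3x$. For $J=2,3$,

$$\Big|\psi^0_{i,t+1}-\psi^0_{it}-\sum_{j=1}^J\frac{a_{it}^j}{j!}\psi^j_{it}H_j(e_t)\Big|\le C|\psi|_{J+1}(|a_{it}|w_t)^{J+1}. \tag{A.2}$$

To see this, put $F(y)=\int\psi(b_i,U_{it}+y+\sqrt{v_{i,t+1}}\,x)\phi(x)\,dx$. Then $\psi^0_{i,t+1}=F(a_{it}e_t)$ and $\psi^j_{it}=E_ZF^{(j)}(a_{it}Z)$, where $Z$ is an auxiliary standard normal variable. The expansion is exact for the Taylor polynomial of $F$ of degree $J$. The $j$th derivative of the Taylor remainder is at most $|\psi|_{J+1}|y|^{J+1-j}$ in absolute value, which proves (A.2).

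In the fixed case, summing (A.2) with $J=2$ gives

$$|E(\psi^0_{it'}|\mathcal F_t)-\psi^0_{it}|\le C|\psi|_3\Lambda_i^{1/2}\qquad(t\le t'). \tag{A.3}$$

In that case we also have, for $i\ne j$,

$$\big|E[\psi(b_i,u_i)\psi(b_j,u_j)|\mathcal F_1]-\psi^0_{i1}\psi^0_{j1}\big|\le C|\psi|_3^2(\Lambda_i^{1/2}+\Lambda_j^{1/2}). \tag{A.4}$$

Indeed, replace $e_T,e_{T-1},\dots,e_1$ in turn by independent standard normals. The first two conditional moments match, so step $t$ costs at most $C|\psi|_3^2(|a_{it}|+|a_{jt}|)^3$. The final normal pair is independent by orthogonality.

**Proof of proposition 1.** The sum of squared residuals is $\sum_te_t^2-u'u$. Hence

$$(T-k)(\hat\sigma^2-1)=\sum_t\big[(1-a_t'a_t)(e_t^2-1)-2e_t\,a_t'U_t\big],$$

a sum of martingale differences. Because $a_t'U_t=E(a_t'u|\mathcal F_t)$,

$$E\sum_t(a_t'U_t)^2\le E\sum_t(a_t'u)^2=Eu'u=k .$$

The second moment of the sum is therefore at most $2K(T-k)+8k$. ∎

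### A.2 Averages across coefficients

Let $\mathcal E=k^{-1}\sum_{i,t}a_{it}^4w_t^4$, so that $E\mathcal E\le C/n$.

**Lemma 1.** *There is a random linear functional $\mathcal M$ such that, for all $\psi$ with $|\psi|_6<\infty$,*

$$|(P_k-P)\psi-\mathcal M(\psi)|\le C|\psi|_4\,\mathcal E,\qquad E\mathcal M(\psi)^2\le\frac Cn\big(P(\psi^2)+\theta|\psi|_6^2\big). \tag{A.5}$$

*The first inequality holds pathwise, simultaneously for all such $\psi$.*

**Proof.** In the fixed case let $\mathcal I=\{i:\Lambda_i\le n^{-1/3}\}$. In the adapted case let $\mathcal I$ contain every index. In both cases $|a_{it}|\le\theta$ for $i\in\mathcal I$, and at most $kn^{-2/3}$ indices lie outside $\mathcal I$.

Put $A_{jt}=\sum_{i\in\mathcal I}a_{it}^j\psi^j_{it}$. By (A.2) with $J=3$,

$$(P_k-P)\psi=\Big[\frac1k\sum_i\psi^0_{i1}-P\psi\Big]+\frac1k\sum_{i\notin\mathcal I}(\psi^0_{i,T+1}-\psi^0_{i1})+\frac1k\sum_t\sum_{j=1}^3\frac{A_{jt}H_j(e_t)}{j!}+O(|\psi|_4\mathcal E).$$

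We take $\mathcal M$ to be the sum of the explicit terms, with the cubic term truncated as described below. The truncations do not depend on $\psi$, so $\mathcal M$ is linear.

By assumption 2, the bracket has mean zero and variance at most $P(\psi^2)/k$. The square of the next term is at most $4n^{-4/3}|\psi|_0^2$. Both satisfy the bound in (A.5).

*Step 1: the terms $j=1,2$.* These form a martingale with second moment at most $Ck^{-2}E\sum_t(A_{1t}^2+A_{2t}^2/2)$. For $x\in\mathbb R^k$ define

$$F_0(x)=\sum_{i\in\mathcal I}\psi(b_i,x_i),\qquad \mathcal V_t(x)=\operatorname{var}_{\mathbf Z}F_0(x+V_t^{1/2}\mathbf Z),$$

where the variance is taken only over an auxiliary $\mathbf Z\sim N(0,I_k)$. Then $\mathcal V_{T+1}=0$ and $E\mathcal V_1(0)\le kP(\psi^2)$.

Let $\Phi(y)=E_{\mathbf Z}F_0(U_t+a_ty+V_{t+1}^{1/2}\mathbf Z)$. Gaussian integration by parts gives $E_Z[\Phi(Z)H_j(Z)]=A_{jt}$. The law of total variance and Bessel's inequality therefore imply

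$$\mathcal V_t(U_t)-E_Z\mathcal V_{t+1}(U_t+a_tZ)=\operatorname{var}_Z\Phi(Z)\ge A_{1t}^2+A_{2t}^2/2. \tag{A.6}$$

We now replace $Z$ by $e_t$ on the left. Let $F_j(x)=\sum_{i\in\mathcal I}a_{it}^j\partial^j\psi(b_i,x_i)$. The third derivative of $y\mapsto\mathcal V_{t+1}(U_t+a_ty)$ is

$$2\operatorname{cov}_{\mathbf Z}(F_0,F_3)+6\operatorname{cov}_{\mathbf Z}(F_1,F_2),$$

with each $F_j$ evaluated at $U_t+a_ty+V_{t+1}^{1/2}\mathbf Z$. Since $V_{t+1}\preceq I_k$, the Gaussian Poincaré inequality gives $\operatorname{var}_{\mathbf Z}F_j\le|\psi|_4^2\sum_{i\in\mathcal I}a_{it}^{2j}$ for $0\le j\le3$. Uniformly in $y$, the third derivative is thus bounded by

$$C|\psi|_4^2\big(\theta k\lambda_t^2+\sqrt k\,\lambda_t^2\big)\le C|\psi|_4^2\,\theta k\lambda_t^2 .$$

The function being differentiated is $\mathcal F_t$-measurable, and the first two conditional moments of $e_t$ match those of $Z$. Taylor's theorem and (A.6) give

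$$A_{1t}^2+A_{2t}^2/2\le\mathcal V_t(U_t)-E[\mathcal V_{t+1}(U_{t+1})|\mathcal F_t]+C|\psi|_4^2\,\theta k\lambda_t^2 .$$

Taking expectations, summing over $t$ and using (A.1),

$$E\sum_t(A_{1t}^2+A_{2t}^2/2)\le kP(\psi^2)+C|\psi|_4^2\,\theta kT/n .$$

After division by $k^2$, this has the form required in (A.5).

*Step 2: truncating a cubic term.* Let $\zeta_t$ be $\mathcal F_t$-measurable with $|\zeta_t|\le2|\psi|_3\nu_t$. Put $\tilde H_t=H_3(e_t)\mathbf 1(\lambda_tw_t\le1)$. Because $\nu_t\le\lambda_t^3$ and $|H_3(e_t)|\le w_t^3$,

$$\sum_t|\zeta_t|\,|H_3(e_t)-\tilde H_t|\le2|\psi|_3\sum_t\lambda_t^4w_t^4=2|\psi|_3\mathcal E .$$

Also $E(|\tilde H_t|\mid\mathcal F_t)\le C$ and $E(\tilde H_t^2|\mathcal F_t)\le C\lambda_t^{-2}$. Separating conditional means from martingale differences gives

$$E\Big(\sum_t\zeta_t\tilde H_t\Big)^2\le CE\Big(\sum_t|\zeta_t|\Big)^2+CE\sum_t\zeta_t^2/\lambda_t^2, \tag{A.7}$$

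where terms with $\lambda_t=0$ are zero.

In the adapted case take $\zeta_t=A_{3t}/k$. By (A.1), the right side of (A.7) is at most $C|\psi|_3^2/n$. This completes that case.

*Step 3: the cubic term in the fixed case.* Let $c_i=\psi^3_{i1}$ and $\bar c^{\,2}=k^{-1}\sum_ic_i^2$. Since $c_i=\int\psi(b_i,x)H_3(x)\phi(x)\,dx$, we have $E\bar c^{\,2}\le6P(\psi^2)$. Write

$$\frac{A_{3t}}k=\frac1k\sum_{i\in\mathcal I}a_{it}^3c_i+\zeta_t. \tag{A.8}$$

From the product of the first part with $H_3(e_t)$, retain

$$Y_t=\frac1k\sum_{i\in\mathcal I}a_{it}^3c_iH_3(e_t)\mathbf 1(|a_{it}|w_t\le1).$$

The discarded terms total at most $|\psi|_3\mathcal E$ in absolute value. By (A.1),

$$\sum_t|E(Y_t|\mathcal F_t)|\le\frac Ck\sum_i|c_i|\Lambda_i^{1/2}\le C\bar c\,\Lambda^{1/2}.$$

Moreover $|Y_t|\le k^{-1}w_t^2\sum_ia_{it}^2|c_i|$. Since $\sum_ia_{it}^2\le1$, it follows that

$$\sum_tE(Y_t^2|\mathcal F_t)\le Ck^{-2}\sum_{i,t}a_{it}^2c_i^2=C\bar c^{\,2}/k .$$

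Hence $E(\sum_tY_t)^2\le CP(\psi^2)/n$.

For the second part of (A.8), let $\chi(b,u)=\partial^3\psi(b,u)-\int\partial^3\psi(b,x)\phi(x)\,dx$. Then $\zeta_t=k^{-1}\sum_{i\in\mathcal I}a_{it}^3\chi^0_{it}$ and $\chi^0_{i1}=0$. On $\mathcal I$ we have $\Lambda_i^{1/2}\le\theta^2$, so (A.3) gives

$$\zeta_t=E\Big[\frac1k\sum_{i\in\mathcal I}a_{it}^3\chi(b_i,u_i)\,\Big|\,\mathcal F_t\Big]+O(|\psi|_6\theta^2\nu_t).$$

Apply Jensen's inequality and expand the square. Bound the diagonal terms using $a_{it}^6\le\theta^2a_{it}^4$, and the others using (A.4). The result is

$$E\zeta_t^2\le C\theta^2|\psi|_6^2\,(\lambda_t^4/k+\nu_t^2).$$

By (A.1), both $(\sum_t(E\zeta_t^2)^{1/2})^2$ and $\sum_tE\zeta_t^2/\lambda_t^2$ are at most $C\theta^2|\psi|_6^2\Lambda$. Truncating as in step 2 and applying (A.7), with Minkowski's inequality for its first term, completes the proof. ∎

The functions to which we apply lemma 1 depend on the data, so we need a uniform version. Until the end of the proof of theorem 1, assume that $n\ge n_0$ for a large constant $n_0$. Put

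$$m=\Big\lceil\frac{3\log n}{\log\log n}\Big\rceil,\qquad R=M+1+\sqrt{2\log n},\qquad \Gamma(x)=1+\frac{x^2}m .$$

For $\psi$ on $\mathbb R$, write $\|\psi\|^2=\int\psi^2f$ and

$$N(\psi)=\|\Gamma\psi\|+m^{-1/2}\|\psi'\|+(\theta R)^{1/2}\max_{0\le j\le8}\ \sup_{|x|\le R+1}|\psi^{(j)}(x)| .$$

**Lemma 2.** *There are nonnegative random variables $\mathcal N$ and $\mathcal E^*$, with $E\mathcal N^2\le Cm/n$ and $E\mathcal E^*\le C/n$, such that*

$$|(P_k-P)(\psi q)|\le\mathcal N\,N(\psi)+\mathcal E^*|\psi|_4$$

*simultaneously for all $\psi$ on $\mathbb R$ with $|\psi|_8<\infty$, both for $q=1$ and for $q(b,u)=\delta(b+u)-b$.*

**Proof.** *Tails.* Choose a smooth $\omega:\mathbb R\to[0,1]$ that vanishes for $|x|\le\sqrt{2\log n}$ and equals one for $|x|\ge1+\sqrt{2\log n}$, with derivatives bounded uniformly in $n$. For $\chi(b,u)=\omega(u)^6$ we have $|\partial^3\chi|\le C\chi^{1/2}$. By Jensen's inequality, $|\chi^3_{it}|\le C(\chi^0_{it})^{1/2}$. Thus (A.2) gives

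$$E(\chi^0_{i,t+1}|\mathcal F_t)\le\chi^0_{it}+C|a_{it}|^3(\chi^0_{it})^{1/2}+Ca_{it}^4\le(1+a_{it}^2)\chi^0_{it}+Ca_{it}^4 .$$

Multiply by the $\mathcal F_t$-measurable factor $\exp(v_{i,t+1})$, use $(1+a_{it}^2)\exp(v_{i,t+1})\le\exp(v_{it})$, and sum the expectations. This yields $E\omega(u_i)^6\le C(1/n+E\Lambda_i)$. Consequently

$$E\,(P_k+P)\mathbf 1(|b+u|>R)\le C/n. \tag{A.9}$$

*The central interval.* Let $\mathcal H$ be the Sobolev space $H_0^8(-R-1,R+1)$, with functions extended by zero and squared norm

$$\|\psi\|_{\mathcal H}^2=\|\Gamma\psi\|^2+m^{-1}\|\psi'\|^2+\theta\sum_{j=0}^8\int(\psi^{(j)})^2dx .$$

Since $|(\Gamma f)'|\le C(1+|x|)\Gamma f\le C\sqrt m\,\Gamma^2f$,

$$\sup_x\psi^2\Gamma f\le\int|(\psi^2\Gamma f)'|\le2\|\Gamma\psi\|\,\|\psi'\|+C\sqrt m\,\|\Gamma\psi\|^2\le C\sqrt m\,\|\psi\|_{\mathcal H}^2 .$$

Let $\{\psi_l\}$ be an orthonormal basis of $\mathcal H$. The squared norm of evaluation at $x$ is $\sum_l\psi_l(x)^2$. Hence

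$$\sum_l\|\psi_l\|^2\le C\sqrt m\int\Gamma(x)^{-1}dx\le Cm .$$

In the same way, the inequality $\sup F^2\le\int(F^2+F'^2)$ gives $\theta\sum_l\psi_l^{(j)}(x)^2\le1$ for $j\le7$. Integrating over the interval and using that inequality again,

$$\theta\sum_l|\psi_l|_6^2\le CR\le Cm .$$

The derivatives of $\delta$ are cumulants of distributions on $[-M,M]$, so $|q|_6\le C$. By the first part of (A.5), $\psi\mapsto\mathcal M(\psi q)$ is a bounded linear functional on $\mathcal H$. Its squared norm is $\sum_l\mathcal M(\psi_lq)^2$. By the second part of (A.5), this has expectation at most $Cm/n$.

Finally, multiply a general $\psi$ by a smooth cutoff that equals one on $[-R,R]$, is supported inside $(-R-1,R+1)$, and has uniformly bounded derivatives. The product has $\mathcal H$-norm at most $CN(\psi)$. Apply the preceding bound and (A.5) to the product, and (A.9) to the rest. ∎

### A.3 Differences of normal mixtures

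The method of the next lemma, polynomial approximation combined with a weighted Bernstein inequality, is due to Chen and Wu (2026). We prove the version needed here.

**Lemma 3.** *Let $|s-1|\le1/4$, and let $f_j=f_{G_j,s}$ for distributions $G_1,G_2$ on $[-M,M]$. Put*

$$g=\frac{f_1-f_2}{f_1+f_2},\qquad h^2=\int g^2(f_1+f_2).$$

*Then $|g|_9\le C$, and for $0\le j\le9$,*

$$\int\Gamma^2(g^{(j)})^2(f_1+f_2)\le Cm^j(h+1/n)^2,\qquad \sup_{|x|\le R+1}|g^{(j)}|\le e^{CR\sqrt m}(h+1/n).$$

**Proof.** Write $g=S_-/S_+$, where

$$S_\pm(x)=\frac{f_1\pm f_2}{\phi_s}(x)=\int e^{(xb-b^2/2)/s^2}\,d(G_1\pm G_2)(b).$$

For $l\le9$ we have $|S_\pm^{(l)}|\le CS_+$. Also $e^{-C(1+|x|)}\le S_+\le e^{C(1+|x|)}$. Therefore

$$|g^{(j)}|\le C\sum_{l\le j}|S_-^{(l)}|/S_+\le C. \tag{A.10}$$

Let $W=\phi_s/S_+$, and let $\|\cdot\|_W$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(W)$. Then $\|S_-\|_W=h$.

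Let $Q$ be the Taylor polynomial of $S_-$ at zero, of degree $m$. For $l\le9$,

$$|(S_--Q)^{(l)}(x)|\le Ce^{C|x|}\frac{(C|x|)^{m+1-l}}{(m+1-l)!}.$$

Normal moment bounds give $\|\Gamma(S_--Q)^{(l)}\|_W\le(C/m)^{m/2}$. On $|x|\le R+1$ the error is at most $e^{CR}(CR/m)^{m-8}$. Both bounds are $n^{-3/2+o(1)}$, and so are at most $1/n$ for $n\ge n_0$. In particular $\|Q\|_W\le h+1/n$.

We claim that every polynomial $p$ of degree at most $m+1$ satisfies

$$\|xp\|_W+\|p'\|_W\le C\sqrt m\,\|p\|_W. \tag{A.11}$$

Let $p_l$ be the orthonormal polynomials for $W$, with recurrence $xp_l=\alpha_{l+1}p_{l+1}+\bar\alpha_lp_l+\alpha_lp_{l-1}$ and $\alpha_l>0$. The function $B=S_+'/S_+$ is bounded, and integration by parts gives

$$\langle p_l',p_j\rangle+\langle p_l,p_j'\rangle=s^{-2}\langle xp_l,p_j\rangle+\langle Bp_l,p_j\rangle .$$

Taking $j=l$ shows that $|\bar\alpha_l|\le C$. Taking $j=l-1$ gives $l/\alpha_l=\alpha_l/s^2+O(1)$, so $\alpha_l\le C\sqrt l$. This proves the bound on $xp$.

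For $j<l$ the identity reads

$$\langle p_l',p_j\rangle=s^{-2}\alpha_l\mathbf 1(j=l-1)+\langle Bp_l,p_j\rangle,$$

while $\langle p_l',p_j\rangle=0$ for $j\ge l$. The matrix of differentiation is thus a weighted shift of norm at most $C\sqrt m$, plus a matrix with squared Frobenius norm at most $\sum_{l\le m+1}\|Bp_l\|_W^2\le Cm$. This proves (A.11).

Repeated use of (A.11) gives $\|\Gamma Q^{(l)}\|_W\le Cm^{l/2}\|Q\|_W$ for $l\le9$. With (A.10), this proves the integral bound.

For the other bound, $W$ is bounded below on $[0,1]$. Hence, for every $l$,

$$|Q^{(l)}(0)|\le C(\|Q^{(l)}\|_W+\|Q^{(l+1)}\|_W)\le(C\sqrt m)^{l+1}\|Q\|_W .$$

Summing the Taylor series gives $|Q^{(l)}(x)|\le(C\sqrt m)^{l+1}e^{C\sqrt m|x|}\|Q\|_W$. Now apply (A.10) and the lower bound on $S_+$. ∎

### A.4 Proof of theorem 1

Let $s=\hat\sigma$ and $\Delta=|s-1|$. Proposition 1 gives $E\Delta^2\le C/n$. Both estimators lie in $[-M,M]^k$, so $D\le8M^2$ always, and $D\le C\Delta^2$ when $\Delta>1/4$. We may therefore work on the event $\Delta\le1/4$.

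*The fitted density.* Apply lemma 3 with $G_1=\hat G$ and $G_2=G$, and put $d=h+\Delta+1/n$. Joint convexity of $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ gives

$$\int\Gamma^2(\sqrt{f_2}-\sqrt f)^2\le\iint\Gamma(b+x)^2\big(\sqrt{\phi_s(x)}-\sqrt{\phi(x)}\big)^2dx\,dG(b)\le C\Delta^2. \tag{A.12}$$

Since $|g|_9\le C$, lemma 3 and (A.12) imply $\|\Gamma g^{(j)}\|\le Cm^{j/2}d$ for $j\le2$. Put $\Omega=1+\theta^{1/2}e^{CR\sqrt m}$, with $C$ large enough to absorb the powers of $R$ that arise below. Then

$$N(g)\le C\Omega d,\qquad N(g')\le C\Omega\sqrt m\,d. \tag{A.13}$$

We next use the basic inequality for maximum likelihood over a convex class (van de Geer [2000]). Because $(\hat G+G)/2$ is feasible in (2.6),

$$0\le P_k\log\frac{2f_1}{f_1+f_2}=P_k\log(1+g)\le P_kg .$$

Direct calculation gives $\int gf_2=-h^2/2$. The Cauchy–Schwarz inequality and (A.12) give $|\int g(f-f_2)|\le C\Delta d$. By lemma 2,

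$$h^2/2\le(P_k-P)g+\int g(f-f_2)\le C(\Omega\mathcal Nd+\mathcal E^*+\Delta d).$$

Since $d^2\le3(h^2+\Delta^2+n^{-2})$, it follows that

$$d^2\le C(\Omega^2\mathcal N^2+\mathcal E^*+\Delta^2+n^{-2}). \tag{A.14}$$

*The fitted rule.* By (2.4), $2s^2g'=(1-g^2)(\delta_{\hat G,s}-\delta_{G,s})$. Thus

$$|\delta_{\hat G,s}-\delta-\psi|\le2Mg^2,\qquad\text{where }\ \psi=2s^2g'+(\delta_{G,s}-\delta). \tag{A.15}$$

The $j$th derivative of $\delta_{G,s}$ at $x$ is $s^{-2j}$ times the $(j+1)$th cumulant of the distribution proportional to $e^{(xb-b^2/2)/s^2}dG(b)$. It is bounded, and its derivative in $s$ is $O(1+|x|)$. Hence $|\psi|_8\le C$ and

$$|(\delta_{G,s}-\delta)^{(j)}(x)|\le C\Delta(1+|x|)\qquad(0\le j\le8).$$

Combining this with the bounds on $g$ and Leibniz's rule,

$$P(\psi^2+g^2)\le Cmd^2,\qquad N(\psi)+N(\psi^2+g^2)\le C\Omega\sqrt m\,d .$$

Let $q(b,u)=\delta(b+u)-b$. The difference of the losses is

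$$L(\hat b^{EB})-L(\hat b^{NB})=\rho P_k\big[(\delta_{\hat G,s}-\delta)^2+2(\delta_{\hat G,s}-\delta)q\big].$$

Also $P(\psi q)=0$, because $\delta$ is the posterior mean under $P$. By (A.15) and lemma 2,

$$D\le C\big[P_k(\psi^2+g^2)+|P_k(\psi q)|\big]\le C(md^2+\Omega^2\mathcal N^2+\mathcal E^*).$$

Using (A.14), and adding the event $\Delta>1/4$, we obtain

$$ED\le C\Omega^2m^2/n. \tag{A.16}$$

If $n<n_0$, the bound $D\le8M^2$ gives $ED\le C/n$ directly.

It remains to note that $R\sqrt m=O(\log n/\sqrt{\log\log n})$, so $e^{CR\sqrt m}=n^{o(1)}$. In the fixed case $\theta^{1/2}=n^{-1/24}$, and $\Omega$ is bounded. As $n\le T$, we get $E(D|X)\le C\ell_T^2\Lambda$ for almost every $X$. Averaging over $X$ proves (a).

In the adapted case $\Omega^2m^2\le C_\eta n^\eta\le C_\eta T^\eta$ and $1/n=\kappa/T$. This proves (b). ∎

### A.5 Proofs of theorem 2 and corollary 1

**Proof of theorem 2.** Take unconditional expectations in (A.2) with $J=3$ and sum:

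$$EP_k\psi-P\psi=\frac1{6k}\sum_{i,t}E\big[a_{it}^3\psi^3_{it}\,E(e_t^3|\mathcal F_t)\big]+O(|\psi|_4\kappa/T). \tag{A.17}$$

By (A.1), the first term on the right is $O(|\psi|_3\sqrt{\kappa/T})$. It vanishes if the conditional third moments do. For $\psi=q^2$ we have $\rho EP_k\psi=r(\hat b^{NB})$ and $\rho P\psi=r_G^N$. This proves (a).

Under the conditions of (b), condition on $X$ and apply (A.3) to $\partial^3\psi$. This gives $E(\psi^3_{it}|X)=P\partial^3\psi+O(|\psi|_6\Lambda_i^{1/2})$. By (A.1), equation (A.17) becomes

$$EP_k\psi=P\psi+\frac{\mu_3\gamma}{6\sqrt T}P\partial^3\psi+O(|\psi|_6\kappa/T). \tag{A.18}$$

Now $\partial^3(q^2)=6\delta'\delta''+2q\delta'''$ and $P(q\delta''')=0$. Hence $P\partial^3(q^2)=6\tau$, and (b) follows from theorem 1(a).

For (c), apply (A.18) to $\psi=(\tilde\delta(b+u)-b)^2-q^2$. Here

$$P\psi=\|\tilde\delta-\delta\|^2,\qquad |P\partial^3\psi|=|P(\psi H_3(u))|\le C_B\|\tilde\delta-\delta\| .$$

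By (A.1), $\gamma^2\le\kappa$. Completing the square in (A.18) gives $r(\tilde b)-r(\hat b^{NB})\ge-C_B\kappa/T$, and theorem 1(a) finishes the proof. ∎

**Proof of corollary 1.** The upper bounds follow from theorems 1(a) and 2(a).

For the lower bounds we use Theorem 1 of Polyanskiy and Wu (2021). Suppose that $k$ means are drawn independently from $G$ and observed with independent standard normal noise. For each $M>0$ there is $c>0$ such that, for all large $k$, every estimator has total mean squared error exceeding the Bayes risk by at least $c(\log k/\log\log k)^2$ for some $G$ on $[-M,M]$.

Both classes in the corollary contain i.i.d. normal errors independent of $(b,X)$. In that submodel, with $\sigma$ known, $\hat b$ is sufficient, $\hat b\mid b\sim N(b,\sigma^2I_k)$, and $r(\hat b^{NB})=r_G^N$. The cited bound therefore applies. Dividing it by $T$ and using $k=\rho T$ gives the result. ∎
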